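# Settling the Weights of Sharpness-Aware Optimization Under Every Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) evaluates each gradient at a point displaced by an adversary. Li and Giannakis observed that its gradient-norm guarantee does not depend on how the adversary is chosen. We ask when the same is true for convergence of the *weights*. For analytic losses, stepsizes $\eta_t$ and nonincreasing radii $\rho_t$, we prove that bounded full-gradient iterates converge under every adversary if $\sum_t\eta_t\rho_t^2<\infty$. A single quartic loss shows that this condition is necessary. Earlier guarantees require $\sum_t\eta_t\rho_t<\infty$, and between the two conditions trajectories can have infinite length. The result rests on a speed limit: near a critical level, however degenerate, no adversary of radius $\rho$ sustains a drift faster than $O(\rho^2)$. With minibatches and polynomial schedules, the sharp condition gains one term, the standard deviation of the adversary given the past. Under nondegenerate noise, variance suppression with a decaying averaging parameter removes this extra requirement.

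## 1 Introduction

The minimizers of an overparametrized network typically form a continuum, and different points on it generalize differently. A small gradient therefore says little about which model training has produced. It does not even say that training has settled on a model.

This matters for sharpness-aware minimization (SAM; Foret et al., 2021), whose purpose is to move among such minimizers. SAM displaces the weights by an *adversary* before computing the gradient, and many of its variants differ only in this displacement. Li and Giannakis (2023) cast these methods in a generic form and noted that one gradient-norm bound covers every adversary of a given radius. They used this freedom to design VaSSO, which averages past gradients to suppress the variance of the adversary.

The same freedom raises another question. *How far can an arbitrary adversary move the weights, and how fast must its radius shrink for them to converge?* The adversary changes the gradient by order $\rho$, and existing proofs of weight convergence charge it that amount. We show that its lasting effect is only of order $\rho^2$, unless it reacts to the minibatch used for descent.

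Our results are the following.

❖ **A speed limit.** Near a critical level of an analytic loss, every full-gradient adversary produces a long-run drift of $O(\rho^2)$. The critical set may be singular and may contain saddles. SAM already attains this order.

❖ **A sharp threshold.** Bounded iterates converge, for all analytic losses and all adversaries, exactly when $\sum_t\eta_t\rho_t^2<\infty$. With a constant stepsize and $\rho_t\propto t^{-b}$, this means $b>1/2$, whereas summable gradient errors require $b>1$.

❖ **The price of variance.** With minibatches and polynomial schedules, the sharp condition is $\sum_t\eta_t(\rho_t^2+\nu_t)<\infty$, where $\nu_t$ is the standard deviation of the adversary given the past.

❖ **A guarantee for VaSSO.** With averaging parameter $\theta_t$ and nondegenerate noise, $\nu_t$ can be replaced by $\rho_t\sqrt{\theta_t}$.

**Notation.** Weights lie in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. We set $0/\|0\|=0$. The elapsed time is $S_t=\sum_{i<t}\eta_i$, and we always assume $\eta_t>0$ and $S_t\to\infty$. The piecewise linear path with $x(S_t)=x_t$ is denoted by $x(\cdot)$. For a closed ball $\mathcal K$, the concentric ball with radius larger by one is $\mathcal K^+$.

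## 2 The known, the setting, and the obstacle

### 2.1 The known

Let $f=\mathbb E_{\mathcal B}[f_{\mathcal B}]$, and let $g_t=\nabla f_{\mathcal B_t}$ be the gradient on the minibatch $\mathcal B_t$. The generic form of SAM is

$$x_{t+1}=x_t-\eta_t\,g_t(x_t+\epsilon_t),\qquad \|\epsilon_t\|\le\rho_t. \tag{1}$$

SAM takes $\epsilon_t=\rho_tg_t(x_t)/\|g_t(x_t)\|$. The variant SAM-db of Li and Giannakis (2023) uses an independent minibatch in this formula. VaSSO starts from $d_{-1}=0$ and takes

$$d_t=(1-\theta_t)d_{t-1}+\theta_tg_t(x_t),\qquad \epsilon_t=\rho_t\,d_t/\|d_t\|, \tag{2}$$

where the original method keeps $\theta_t$ constant.

Over $N$ steps with $\eta,\rho\propto N^{-1/2}$, Li and Giannakis (2023, Theorem 1) bound the average squared gradient norm by $O(N^{-1/2})$ for every adversary.

The closest result on the weights is due to Khanh et al. (2024, Theorem 3.3 and Corollary 3.5). For full gradients and smooth Kurdyka–Łojasiewicz losses, they prove convergence of (1) with arbitrary perturbation directions. Their hypotheses include $\eta_t\downarrow0$, $\sum_t\eta_t\rho_t<\infty$, and a further summability condition that depends on the loss. They leave the stochastic case to future work.

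### 2.2 The setting

**Assumption 1 (smoothness).** The loss $f$ is twice differentiable, and $\nabla^2f$ is locally Lipschitz.

**Assumption 2 (Łojasiewicz inequality).** Every critical point $\bar x$ has a neighborhood on which $|f(x)-f(\bar x)|^\alpha\le C\|\nabla f(x)\|$, for some $C$ and some $\alpha\in(0,1)$.

Both hold for every real analytic $f$ (Łojasiewicz, 1965). This includes networks with tanh, softplus or GELU activations, trained with the squared or cross-entropy loss.

Given a closed ball $\mathcal K$, let $L>0$ and $M$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$ on $\mathcal K^+$. Given also a level $\bar f$, a finite cover of $\mathcal K^+\cap\{f=\bar f\}$ yields $\alpha\in[2/3,1)$ and $C_0,\varepsilon_0>0$ such that

$$|f(z)-\bar f|\le C_0\|\nabla f(z)\|^{1/\alpha}\quad\text{whenever } z\in\mathcal K^+,\ |f(z)-\bar f|\le\varepsilon_0. \tag{3}$$

Here we use that the inequality is trivial near noncritical points, and that $\alpha$ can always be increased. We fix any $p$ with

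$$0<p<\frac{1-\alpha}{2\alpha-1}. \tag{4}$$

In particular, $p<1$.

### 2.3 The obstacle: infinite length

Classical proofs under Assumption 2 show that the trajectory has finite length (Absil et al., 2005). This fails once $\sum_t\eta_t\rho_t=\infty$. Even on $f(x)=x^2/2$, every SAM step from a nonzero point has length at least $\eta_t\rho_t$.

Nor is it enough to regard $\nabla f(x_t+\epsilon_t)-\nabla f(x_t)$ as an error of size $L\rho_t$. If $\sum_t\eta_t\rho_t=\infty$, general errors of that size can push the weights back and forth forever along a line of minimizers.

A proof must use that the error lies in the *argument* of the gradient. Along a direction of large curvature, the adversary exerts a large force, but only over a distance of order $\rho$. Along a flat direction it exerts almost none. The difficulty is that no gap separates the two kinds of directions near a degenerate critical set. Eigenvalues can change sign, and eigenvectors can rotate.

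## 3 A speed limit for every adversary

### 3.1 Full gradients and the threshold

We allow an additive error $e_t$, which will later account for minibatches:

$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t+\epsilon_t)+e_t\big),\qquad \eta_t\le\frac{2}{3L}. \tag{5}$$

The case $e_t=0$ is (1) with full gradients. The sequence $\epsilon_t$ is arbitrary and may be chosen with complete knowledge of $f$.

**Theorem 1 (Speed limit).** *Let Assumptions 1 and 2 hold, and fix $\mathcal K,L,\bar f,p$ as above. There are $C,\varepsilon>0$ with the following property. Let $0<r\le\varepsilon$, $T\ge r^{-2/(1+p)}$ and $s\ge0$. Suppose that the iterates of (5) with $S_t\in[s,s+3T]$ satisfy*

$$x_t\in\mathcal K,\qquad |f(x_t)-\bar f|\le\varepsilon,\qquad \|x_{t+1}-x_t\|\le\varepsilon,\qquad \|\epsilon_t\|\le r,\qquad\|e_t\|\le r,$$

*and that $\sum\eta_t\|e_t\|^2\le r^4T$ over these indices. Then*

$$\operatorname{diam}\,x\big([s+T,\,s+2T]\big)\le Cr^2T.$$

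For a small constant radius $\rho$, it therefore takes time $\Omega(\rho^{-2})$ to travel a fixed distance near a critical level. This excludes only an initial and a final transient of the shorter duration $\rho^{-2/(1+p)}$. SAM itself drifts at speed of order $\rho^2$ (Section 4). Thus a different full-gradient adversary can change the direction of the drift and its constant, but cannot improve its order.

**Theorem 2 (Convergence under every adversary).** *Let Assumptions 1 and 2 hold. Suppose that the iterates of (5), with $e_t=0$, stay in $\mathcal K$. Let $\|\epsilon_t\|\le\rho_t$, where $\rho_t$ is nonincreasing and*

$$\sum_t\eta_t\rho_t^2<\infty.$$

*Then $x_t$ converges to a critical point $x_\infty$. With $\rho(s)=\rho_t$ on $[S_t,S_{t+1})$, and $p$ as in (4) for $\bar f=f(x_\infty)$,*

$$\|x_t-x_\infty\|=O\Big(S_t^{-p}+\int_{S_t/3}^\infty\rho(s)^2\,ds\Big). \tag{6}$$

*Convergence to a critical point also holds with errors that satisfy $\|e_t\|\le\rho_t$ and $\sum_t\eta_tS_t^{1+\delta}\|e_t\|^2<\infty$ for some $\delta>0$.*

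The condition on the radii does not involve the Łojasiewicz exponent, and the stepsize need not vanish. For a constant stepsize and $\rho_t\propto t^{-b}$ with $b>1/2$, the rate is $O(t^{-p}+t^{1-2b})$.

### 3.2 Minibatches and variance suppression

**Assumption 3 (sampling).** There are finitely many minibatches, and each $\nabla f_{\mathcal B}$ is locally Lipschitz. The $\mathcal B_t$ are identically distributed, with $f=\mathbb E[f_{\mathcal B_t}]$. For a filtration $(\mathcal F_t)$, the iterate $x_t$ is $\mathcal F_t$-measurable, $(\mathcal B_t,\epsilon_t)$ is $\mathcal F_{t+1}$-measurable, and $\mathcal B_t$ is independent of $\mathcal F_t$.

We use the schedules

$$\eta_t=\eta_0(t+1)^{-a},\qquad \rho_t=\rho_0(t+1)^{-b},\qquad \tfrac35<a\le1,\quad b\ge0. \tag{7}$$

**Definition 1 (variance of an adversary).** The variance at step $t$ is $\nu_t^2=\mathbb E\|\epsilon_t-\mathbb E[\epsilon_t\mid\mathcal F_t]\|^2$.

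Randomness independent of $\mathcal B_t$ can be included in $\mathcal F_t$. Hence $\nu_t$ measures only how the adversary reacts to the descent minibatch. It never exceeds $\rho_t$, and it vanishes for SAM-db.

**Theorem 3 (Minibatch convergence).** *Let Assumptions 1–3 and (7) hold, and let $\nu_t=O(t^{-c})$. If*

$$a+2b>1\qquad\text{and}\qquad a+c>1,$$

*then, almost surely on the event that they are bounded, the iterates of (1) converge to a critical point of $f$.*

For a general adversary one can only take $c=b$, and the second condition is then the binding one. Variance suppression relaxes it. Write $\Gamma(x)=\mathbb E[\nabla f_{\mathcal B}(x)\nabla f_{\mathcal B}(x)^\top]$.

**Theorem 4 (Convergence of the VaSSO weights).** *Let Assumptions 1–3 and (7) hold. Run (1) and (2) with $\theta_t=\theta_0(t+1)^{-\kappa}$, where $\theta_0\in(0,1)$ and $\kappa\ge0$. Let $\mathcal C$ be a compact set such that $\operatorname{tr}\Gamma>2\lambda_{\max}(\Gamma)$ at every critical point in $\mathcal C$. If*

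$$a+2b>1\qquad\text{and}\qquad a+b+\kappa/2>1,$$

*then, almost surely on the event that they stay in $\mathcal C$, the iterates converge to a critical point of $f$.*

The trace condition says that the noise is nonzero and that every direction carries less than half of its variance. It excludes interpolating solutions. The table collects the guarantees.

| Adversary | Sufficient decay of the radius |
|---|---|
| Arbitrary, including SAM | $b>1-a$ |
| Blind to $\mathcal B_t$, including SAM-db | $b>(1-a)/2$ |
| VaSSO with $\kappa\ge1-a$, under the trace condition | $b>(1-a)/2$ |

## 4 Tightness tests

The conditions on the radius and the variance in Theorems 2 and 3 cannot be weakened. Consider the least-squares loss

$$f_0(u,v,w)=\tfrac12(1+w)^2u^2+\tfrac12(1-w)^2v^2.$$

Every point of the $w$-axis is a minimizer. Near the origin, perturbing $u$ decreases $w$, while perturbing $v$ increases it.

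**Theorem 5 (The thresholds are sharp).** *Let $\eta_t\le1/4$, $\rho_t\le1/10$ and $x_0=0$.*

*(i) If $\sum_t\eta_t\rho_t^2=\infty$, some adversary with $\|\epsilon_t\|=\rho_t$ makes the full-gradient iterates on $f_0$ bounded and nonconvergent.*

*(ii) Take the two equally likely minibatch losses $f_0(u,v,w)\pm z^2/2$ on $\mathbb R^4$, the schedules (7), and $c\ge b$. If $a+2b\le1$ or $a+c\le1$, some adversary with $\|\epsilon_t\|=\rho_t$ and $\nu_t=O(t^{-c})$ makes the iterates almost surely bounded and nonconvergent.*

**SAM attains the speed limit.** Suppose that $v=0$, $0<|u|\le1/10$, $|w|\le1/2$ and $\rho\le1/10$. The full-gradient SAM direction on $f_0$ is a positive multiple of $\operatorname{sign}(u)(1+w,0,u)$. The perturbed point $(u',0,w')$ therefore has $(u')^2\ge0.96\rho^2$ and $1+w'\ge0.4$. Each such step decreases $w$ by $\eta(1+w')(u')^2\ge\eta\rho^2/3$.

## 5 Other related works

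**Dynamics of SAM.** Bartlett et al. (2023) and Wen et al. (2023) identified the drift of order $\rho^2$ for SAM's own adversary. The latter work assumes a smooth manifold of minimizers with a nondegenerate normal Hessian. Theorem 1 gives only an upper bound on the drift, but needs neither restriction. First-order effects of minibatch noise appear in the stochastic differential equation models of Compagnoni et al. (2023). Si and Yun (2023) and Adly and Le (2026) study the error floors caused by a constant radius.

**Convergence of noisy iterates.** Tadić (2015), Dereich and Kassing (2021), and Qiu et al. (2024) prove convergence of stochastic gradient iterates under Łojasiewicz inequalities. The last two cover $a>2/3$, under weaker smoothness and noise assumptions than ours. Their trajectories also have infinite length, but their errors cancel over time. The perturbations of an adversary need not cancel.

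**Borrowed techniques.** Stopping at the exit from a small ball, diagonalizing a quadratic model, and evaluating the gradient at an averaged point are devices from Fang et al. (2019) and Li and Lin (2022). We combine them with a potential that no adversary can increase, and with a way to chain this potential across changing eigenbases. The shifted sequence in Appendix A.4 follows the perturbed-iterate viewpoint of Mania et al. (2017). The trace condition in Theorem 4 comes from transience criteria for random walks (Peres et al., 2013). Theorem 5(i) is in the spirit of the cycling examples of Damian et al. (2021) and Li, Wang and Arora (2022).

**Limitations.** Unlike Khanh et al. (2024), we assume a locally Lipschitz Hessian, a Łojasiewicz inequality of power type, and bounded iterates. The first two are automatic for analytic losses. Our constants depend on the loss and the dimension. The restriction $a>3/5$ comes from our treatment of sampling noise and is not claimed to be optimal. Finally, Theorem 5 establishes sharpness over classes of adversaries. It does not assert that SAM or VaSSO themselves fail outside the ranges in the table.

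## 6 Concluding remarks

The weights of generic SAM converge under every adversary for radii that decay much more slowly than an inexact-gradient analysis permits. The exact full-gradient condition is $\sum_t\eta_t\rho_t^2<\infty$. An adversary gains a first-order influence only by reacting to the descent minibatch, and variance suppression limits this influence. Whether SAM's own minibatch adversary enjoys the weaker condition is left open.

## Appendix A. Missing proofs

### A.1 Useful lemmas

The first lemma treats one coordinate of a quadratic. Its potential $\phi$ is flat wherever the adversary can overpower the gradient.

**Lemma 1.** *Let $q$ be a polynomial on $\mathbb R$ with $q''\equiv\lambda$ and $|\lambda|\le L$. Let $r,\beta\ge0$ and $\Delta=|\lambda|r+\beta$. Suppose that*

$$\xi_{t+1}=\xi_t-\eta_t\big(q'(\xi_t)+w_t+e_t\big),\qquad |w_t|\le\Delta,\qquad \eta_t\le\tfrac2{3L}.$$

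*Set $\psi=\operatorname{sign}(q')\max\{|q'|-\Delta,0\}$, and let $\phi'=\psi$. Interpolate $\xi$ linearly and $w,e$ by constants on each $[S_t,S_{t+1})$. For a time interval $[s_1,s_2]$ of length $\tau$, put $P=\int_{s_1}^{s_2}\psi(\xi)^2$ and $B=\int_{s_1}^{s_2}e^2$. Then*

$$\phi(\xi(s_2))-\phi(\xi(s_1))\le-\tfrac14P+2B, \tag{8}$$

$$|\xi(s_2)-\xi(s_1)|\le6(r+\beta\tau)+10\sqrt{\tau(P+B)}. \tag{9}$$

*Proof.* During step $t$ we have $q'(\xi(s))+w_t+e_t=-(1-\lambda(s-S_t))\,\dot\xi(s)$. Hence

$$\dot\xi=-\omega\,(q'(\xi)+w+e),\qquad \omega(s)\in[3/5,3].$$

Since $\psi\,(q'+w)\ge\psi^2$,

$$\tfrac{d}{ds}\phi(\xi)\le-\omega\psi^2+\omega|\psi e|\le-\tfrac\omega2\psi^2+\tfrac\omega2e^2,$$

which gives (8).

Next, $|\dot\xi|\le3(|\psi|+2\Delta+|e|)$. If $|\lambda|\tau\le1$, then $\Delta\tau\le r+\beta\tau$, and (9) follows by integration and Cauchy–Schwarz.

If $|\lambda|\tau>1$, the interval $Z=\{|q'|\le2\Delta\}$ has length $4\Delta/|\lambda|\le4(r+\beta\tau)$. Outside $Z$ we have $\Delta\le|\psi|$, so $|\dot\xi|\le9|\psi|+3|e|$. The displacement is at most the length of $Z$ plus the distance traveled outside $Z$. Cauchy–Schwarz again gives (9). ∎

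**Blocks.** From here through Appendix A.2, the hypotheses of Theorem 1 hold. Constants $C$ depend only on $f,\mathcal K,L,\bar f,p$. Put

$$c_0=1/1600,\qquad K=40\sqrt n/c_0,\qquad R=Kr.$$

We take $\varepsilon$ small enough that $R\le L$ and $R+\varepsilon\le1$, and decrease it finitely many more times below. Write $y_t=x_t+\epsilon_t$ and $v_t=\nabla f(y_t)+e_t$.

Let $t_0$ be the first index with $S_{t_0}\ge s$. Let $t_{k+1}$ be the first $t>t_k$ for which

$$\|x_t-x_{t_k}\|\ge R\qquad\text{or}\qquad S_t-S_{t_k}\ge1/R.$$

Block $k$ consists of the indices $I_k=[t_k,t_{k+1})$ and spans the times $[S_{t_k},S_{t_{k+1}}]$. We keep only the blocks that end by time $s+3T$. Define

$$\tau_k=S_{t_{k+1}}-S_{t_k},\qquad \ell_k=\max\{R,\|x_{t_{k+1}}-x_{t_k}\|\},\qquad E_k=\ell_k^2/\tau_k,$$

$$B_k=\sum_{t\in I_k}\eta_t\|e_t\|^2,\qquad G_k=\sqrt{\frac{E_k+B_k}{\tau_k}},\qquad z_k=\frac1{\tau_k}\sum_{t\in I_k}\eta_ty_t,\qquad F_k=f(z_k).$$

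Thus $E_k$ is the energy of the block and $G_k$ measures its speed. By construction,

$$\tau_k\le2/R,\qquad \ell_k\le R+\varepsilon,\qquad G_k\ge\ell_k/\tau_k\ge R^2/2.$$

The points $z_k$ and $y_t$, $t\in I_k$, lie in $\mathcal K^+$ and within $2R$ of $x_{t_k}$. Averaging (5) over the block gives

$$\Big\|\frac1{\tau_k}\sum_{t\in I_k}\eta_t\nabla f(y_t)\Big\|\le\frac{\ell_k}{\tau_k}+\sqrt{\frac{B_k}{\tau_k}}. \tag{10}$$

**Lemma 2.** *Every block satisfies*

$$G_k\le C,\qquad\|\nabla f(z_k)\|\le CG_k,\qquad E_k\le CG_k^{3/2}.$$

*Moreover, if $\mu>0$ and $R+\varepsilon\le\mu L/2$, then*

$$\ell_k^3\le\mu E_k+C\mu^{-1}R^4\tau_k. \tag{11}$$

*Proof.* We have $\ell_k/\tau_k\le\max\{R^2,\max_{t\in I_k}\|v_t\|\}\le C$ and $B_k/\tau_k\le r^2$. Hence $G_k\le C$.

Expand $\nabla f(y_t)$ around $z_k$. The linear terms average to zero, and each remainder has norm at most $8MR^2$. So (10) gives $\|\nabla f(z_k)\|\le2G_k+8MR^2\le CG_k$.

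We next claim that

$$\tau_k\ge2/L\quad\Longrightarrow\quad\ell_k\le CR. \tag{12}$$

In this case the steps before the last one take time at least $1/L$ and have net displacement less than $R$. Their weighted mean of $v_t$ thus has norm at most $LR$. Any two vectors $v_t$ in the block differ by at most $4LR+2r$. So the last step has length at most $CR$, which proves (12).

If $\tau_k\ge2/L$, then $\ell_k\le CR\le C\sqrt{G_k}$. Otherwise $\ell_k\le\min\{1,2G_k/L\}\le C\sqrt{G_k}$. In both cases $E_k\le\ell_kG_k\le CG_k^{3/2}$.

Finally, if $\ell_k\tau_k\le\mu$, then $\ell_k^3=E_k\ell_k\tau_k\le\mu E_k$. Otherwise $\tau_k>\mu/\ell_k\ge2/L$, and (12) gives $\ell_k^3\le\ell_k^4\tau_k/\mu\le CR^4\tau_k/\mu$. ∎

The next lemma is the main step. The usual descent inequality charges the adversary $r^2$ per unit time. At the resolution of blocks, the charge is only $r^4$.

**Lemma 3.** *If $\varepsilon$ is small enough, then for all blocks $i<j$,*

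$$\sum_{k=i}^j(E_k+B_k)\le C\big(|F_i-F_j|+E_i+E_j+r^4T\big).$$

*Proof.* We first consider $j-i\in\{1,2\}$. Put $\ell=\sum_{k=i}^j\ell_k$ and $B=\sum_{k=i}^jB_k$.

*Step 1: a quadratic model.* Let $Q$ be the second-order Taylor polynomial of $f$ at $x_{t_i}$. All points $y_t$ and $z_k$ of these blocks lie within $2\ell$ of $x_{t_i}$. At these points,

$$\|\nabla f-\nabla Q\|\le\beta:=2M\ell^2,\qquad |f-Q|\le C\ell^3.$$

In an orthonormal eigenbasis of $\nabla^2Q$, the polynomial $Q$ is a sum of $n$ polynomials of one variable. Each coordinate of (5) satisfies the hypotheses of Lemma 1. Indeed, $w_t$ is $\lambda$ times a coordinate of $\epsilon_t$, plus a coordinate of $(\nabla f-\nabla Q)(y_t)$.

*Step 2: comparing the potential with the loss.* Fix a coordinate, with $q,\psi,\phi,\Delta$ as in Lemma 1. For $k\in\{i,j\}$, let $\bar\xi_k$ be the $\eta_t$-weighted mean of $\xi_t$ over $I_k$, and let $\hat\xi_k$ be the corresponding coordinate of $z_k$. Then $|\bar\xi_k-\hat\xi_k|\le r$. Between these two points, $|q'|\le|q'(\hat\xi_k)|+|\lambda|r$, and hence $|\psi|\le|q'(\hat\xi_k)|$. Therefore

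$$|\phi(\bar\xi_k)-\phi(\hat\xi_k)|\le r|q'(\hat\xi_k)|.$$

Also, $q-\phi$ is $\Delta$-Lipschitz, and

$$\Delta|\hat\xi_j-\hat\xi_i|=r|q'(\hat\xi_j)-q'(\hat\xi_i)|+\beta|\hat\xi_j-\hat\xi_i|.$$

Together these give

$$q(\hat\xi_j)-q(\hat\xi_i)\le\phi(\bar\xi_j)-\phi(\bar\xi_i)+2r\big(|q'(\hat\xi_i)|+|q'(\hat\xi_j)|\big)+\beta|\hat\xi_j-\hat\xi_i|.$$

By the intermediate value theorem, $\xi(\cdot)$ takes the value $\bar\xi_k$ at some time in block $k$. These times may depend on the coordinate. Apply (8) between them and sum over the coordinates. Let $P$ denote the sum over coordinates of $\int\psi^2$ on the middle block, with $P=0$ if $j=i+1$. We obtain

$$F_j-F_i\le-\tfrac14P+2B+2\sqrt n\,r\big(\|\nabla Q(z_i)\|+\|\nabla Q(z_j)\|\big)+C\ell^3.$$

Because $\nabla Q$ is affine, (10) and $r\le\ell_k/K$ give

$$r\|\nabla Q(z_k)\|\le\frac{E_k+\sqrt{E_kB_k}}K+\beta\ell\le\frac{2(E_k+B_k)}K+\beta\ell.$$

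By the choice of $K$,

$$F_j-F_i\le-\tfrac14P+\tfrac{c_0}{10}(E_i+E_j)+C(B+\ell^3). \tag{13}$$

*Step 3: the middle block pays for its motion.* Let $j=i+2$ and $k=i+1$. If $\|x_{t_{k+1}}-x_{t_k}\|<R$, then $\tau_k\ge1/R$ and $E_k\le R^3\le\ell^3$. Otherwise, (9) and Minkowski's inequality give

$$\ell_k\le6\sqrt n\,(r+\beta\tau_k)+10\sqrt{\tau_k(P+B_k)}.$$

Use $6\sqrt n\,r\le\ell_k/2$ and multiply by $\ell_k/\tau_k$ to get

$$\tfrac12E_k\le C\ell^3+10\sqrt{E_k(P+B_k)}\le C\ell^3+\tfrac14E_k+100(P+B_k).$$

In both cases, $E_k\le400(P+B_k)+C\ell^3$.

Insert this into (13). Then use $\ell^3\le9\sum_{k=i}^j\ell_k^3$ and (11) with a sufficiently small constant $\mu$. For $j-i\in\{1,2\}$, the result is

$$F_j-F_i\le-c_0\sum_{i<k<j}E_k+\frac{c_0}5\sum_{k=i}^jE_k+C\sum_{k=i}^j(B_k+R^4\tau_k). \tag{14}$$

This inequality no longer refers to an eigenbasis.

*Step 4: chaining.* For arbitrary $i<j$,

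$$2(F_j-F_i)=(F_{i+1}-F_i)+\sum_{i<k<j}(F_{k+1}-F_{k-1})+(F_j-F_{j-1}).$$

Apply (14) to each difference. Every block occurs in at most three of these applications, and every interior block is the middle block of one. Each interior $E_k$ therefore has total coefficient at most $-2c_0/5$. Since $\sum_k(B_k+R^4\tau_k)\le Cr^4T$, rearranging proves the lemma. ∎

### A.2 Proof of Theorem 1

Define $\gamma_0=0$ and

$$\gamma_{m+1}=\min\Big\{1,\ \frac{\gamma_m}{2\alpha}+\frac1{2(1+p)}\Big\}.$$

The affine map in this recursion is a contraction with fixed point $\alpha/((2\alpha-1)(1+p))$, which exceeds one by (4). Hence $\gamma_N=1$ for some $N$ that depends only on $\alpha$ and $p$.

Put $h=T/(N+1)$ and $J_m=[s+mh,\ s+3T-mh]$. Since $rT\ge r^{-(1-p)/(1+p)}$, we have $2/R\le h/4$ for small $\varepsilon$. Let $\mathcal E_m$ be the sum of $E_k+B_k=\tau_kG_k^2$ over the blocks contained in $J_m$. We show by induction that

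$$\mathcal E_m\le CTr^{4\gamma_m},\qquad 0\le m\le N.$$

The case $m=0$ follows from $G_k\le C$.

Let $m<N$. Each of the two components of $J_m\setminus J_{m+1}$ contains blocks of total duration at least $h/2$. So there are a block $i$ in the left component and a block $j$ in the right component with $G_i^2,G_j^2\le2\mathcal E_m/h$.

For small $\varepsilon$, every block has $|F_k-\bar f|\le\varepsilon+CR\le\varepsilon_0$. Then (3), Lemma 2 and $1/\alpha\le3/2$ give

$$|F_k-\bar f|+E_k\le CG_k^{1/\alpha}.$$

By Lemma 3 and $1/T\le r^{2/(1+p)}$,

$$\frac{\mathcal E_{m+1}}T\le C\Big(\frac1T\Big(\frac{\mathcal E_m}T\Big)^{1/(2\alpha)}+r^4\Big)\le Cr^{4\gamma_{m+1}}.$$

This completes the induction, so $\mathcal E_N\le Cr^4T$.

The blocks contained in $J_N$ cover $[s+T,s+2T]$. During block $k$, the path stays within $\ell_k$ of $x_{t_k}$. Summing over these blocks, the diameter is at most

$$2\sum_k\ell_k=2\sum_k\sqrt{E_k\tau_k}\le2\sqrt{3T\mathcal E_N}\le Cr^2T.\qquad∎$$

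### A.3 Proof of Theorem 2

We treat both cases together. If errors are present, decrease $p$ so that $p\le\delta/2$.

The hypotheses imply $\rho_t\to0$. With $v_t=\nabla f(x_t+\epsilon_t)+e_t$, we have $\|v_t-\nabla f(x_t)\|\le(L+1)\rho_t$ for large $t$. Since $\eta_tL\le1$,

$$f(x_{t+1})-f(x_t)\le-\eta_t\langle\nabla f(x_t),v_t\rangle+\frac{\eta_t}2\|v_t\|^2\le-\frac{\eta_t}2\|\nabla f(x_t)\|^2+\frac{(L+1)^2}2\eta_t\rho_t^2.$$

As $f$ is bounded on $\mathcal K$, it follows that $f(x_t)$ has a limit $\bar f$ and that $\sum_t\eta_t\|\nabla f(x_t)\|^2<\infty$. In particular, $\|x_{t+1}-x_t\|\to0$.

For large $T$, apply Theorem 1 with $s=T$ and $r^2=\rho(T)^2+T^{-1-p}$. Its condition on the errors holds because

$$\sum_{S_t\ge T}\eta_t\|e_t\|^2\le T^{-1-\delta}\le T^{-1-2p}\le r^4T.$$

By monotonicity of $\rho$,

$$\operatorname{diam}x([2T,3T])\le C\big(T\rho(T)^2+T^{-p}\big)\le C\Big(\int_{2T/3}^T\rho(s)^2\,ds+T^{-p}\Big).$$

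Sum this over $T=(3/2)^jS_t/2$, $j\ge0$. The diameter of $x([S_t,\infty))$ is then bounded as in (6), so $x_t$ converges. The limit is critical because $\sum_t\eta_t=\infty$ while $\sum_t\eta_t\|\nabla f(x_t)\|^2<\infty$. ∎

### A.4 Proof of Theorem 3

We prove a statement that also serves for Theorem 4.

**Lemma 4.** *Let Assumptions 1–3 and (7) hold, with $a+2b>1$. Let $\bar\epsilon_t$ be $\mathcal F_t$-measurable, with $\|\bar\epsilon_t\|\le\rho_t$, and let $\delta>0$. Then $x_t$ converges to a critical point almost surely on the event that it is bounded and*

$$\sum_{t\ge1}t^{1-2a+\delta}\|\epsilon_t-\bar\epsilon_t\|^2<\infty. \tag{15}$$

*Proof.* The idea is to treat most of the sampling noise as a second adversary. We may assume $\delta<2a-6/5$. It suffices to work on the event that the iterates stay in a fixed ball $\mathcal K$. The vectors

$$\zeta_t=\mathbf 1\{x_t\in\mathcal K\}\big(g_t(x_t+\bar\epsilon_t)-\nabla f(x_t+\bar\epsilon_t)\big)$$

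are bounded martingale differences.

Split the indices $t\ge1$ into the groups $[j^5,(j+1)^5)$. By the Azuma–Hoeffding inequality, a union bound and Borel–Cantelli, almost surely all partial sums of $\eta_t\zeta_t$ within group $j$ are $O(j^{2-5a}\sqrt{\log j})$. The stepsizes in this group sum to $\Theta(j^{4-5a})$.

For $t$ in group $j$, let $\bar\zeta_t$ be the $\eta$-weighted mean of $\zeta$ over the group, and put $m_t=\sum_{i=j^5}^{t-1}\eta_i(\zeta_i-\bar\zeta_i)$. Then

$$\|\bar\zeta_t\|=O(t^{-2/5}\sqrt{\log t}),\qquad \|m_t\|=O(t^{2/5-a}\sqrt{\log t})=O(t^{-1/5}).$$

The sum over a complete group vanishes, so $m_{t+1}-m_t=\eta_t(\zeta_t-\bar\zeta_t)$ for every $t\ge1$. Hence the bounded sequence $\tilde x_t=x_t+m_t$ follows the recursion (5) with adversary $\bar\epsilon_t-m_t$ and error

$$e_t=\bar\zeta_t+g_t(x_t+\epsilon_t)-g_t(x_t+\bar\epsilon_t).$$

Both have norm at most $\tilde\rho_t=C(\rho_t+t^{-1/5})$, where $C$ may depend on the sample path. Since $a+2b>1$ and $a>3/5$, we have $\sum_t\eta_t\tilde\rho_t^2<\infty$.

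Moreover, $\eta_tS_t^{1+\delta}=O(t^{1-2a+\delta})$ and $\|e_t\|\le\|\bar\zeta_t\|+C\|\epsilon_t-\bar\epsilon_t\|$. Thus (15) and $\delta<2a-6/5$ give $\sum_t\eta_tS_t^{1+\delta}\|e_t\|^2<\infty$.

The stepsize bound in (5) holds for large $t$. Theorem 2, applied pathwise to a tail of $\tilde x_t$, shows that $\tilde x_t$ converges to a critical point. So does $x_t$, because $m_t\to0$. ∎

For Theorem 3, take $\bar\epsilon_t=\mathbb E[\epsilon_t\mid\mathcal F_t]$ and $0<\delta<2(a+c-1)$. The series (15) then has finite expectation, and Lemma 4 applies. ∎

### A.5 Proof of Theorem 4

We verify (15) for the adversary that reuses the previous direction. Let $\tau$ be the first $t$ with $x_t\notin\mathcal C$, and let $G$ bound all minibatch gradients on $\mathcal C$.

*Step 1: summable gradients.* On $\{t<\tau\}\in\mathcal F_t$, smoothness and Young's inequality give

$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\tfrac{\eta_t}2\|\nabla f(x_t)\|^2+C\eta_t\rho_t^2+C\eta_t^2.$$

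The last two terms are summable, and $f$ is bounded on bounded sets. Therefore

$$\mathbb E\sum_{t<\tau}\eta_t\|\nabla f(x_t)\|^2<\infty. \tag{16}$$

*Step 2: the change of direction.* Put $D_t=d_t/\theta_t$. For $t\ge1$,

$$D_t=A_t+g_t(x_t),\qquad A_t=(1-\theta_t)\frac{\theta_{t-1}}{\theta_t}D_{t-1}.$$

The vector $\bar\epsilon_t=\rho_tA_t/\|A_t\|$ is $\mathcal F_t$-measurable. Let $\Lambda\ge\max\{1,G^2\}$ be a constant chosen below, and set $V_t=\Lambda+\|A_t\|^2$. For $1\le t<\tau$,

$$\|\epsilon_t-\bar\epsilon_t\|^2\le4\rho_t^2\min\{1,G^2/\|A_t\|^2\}\le C\rho_t^2/V_t. \tag{17}$$

*Step 3: a logarithmic potential.* By the trace condition, continuity and compactness, there are $\gamma,C>0$ such that

$$\operatorname{tr}\Gamma-2\lambda_{\max}(\Gamma)\ge3\gamma-C\|\nabla f\|^2\quad\text{on }\mathcal C.$$

Let $H(A)=\log(\Lambda+\|A\|^2)$. Within distance $G$ of $A_t$, its third derivative has norm at most $C_1V_t^{-3/2}$, where $C_1$ is an absolute constant. On $\{t<\tau\}$, Taylor's formula gives

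$$\mathbb E[H(D_t)\mid\mathcal F_t]\ge H(A_t)-\frac{2\|\nabla f(x_t)\|}{\sqrt{V_t}}+\frac{\operatorname{tr}\Gamma(x_t)-2\lambda_{\max}(\Gamma(x_t))}{V_t}-\frac{C_1G^3}{V_t^{3/2}}.$$

Choose $\Lambda$ so that $C_1G^3\le\gamma\sqrt\Lambda$. We also have

$$\frac{2\|\nabla f(x_t)\|}{\sqrt{V_t}}\le\frac\gamma{V_t}+\frac{\|\nabla f(x_t)\|^2}\gamma,\qquad H(A_t)\ge H(D_{t-1})+2\log(1-\theta_t).$$

Consequently,

$$\frac\gamma{V_t}\le\mathbb E[H(D_t)-H(D_{t-1})\mid\mathcal F_t]+C\theta_t+C\|\nabla f(x_t)\|^2. \tag{18}$$

*Step 4: summation.* Put $\omega_t=t^{1-2a-2b+\delta}$. For small $\delta>0$, the two hypotheses on the exponents give $\omega_t\le C\eta_t$ and $\sum_t\omega_t\theta_t<\infty$.

For $t<\tau$ we have $\|d_t\|\le G$, so $0\le H(D_t)\le C\log(t+2)$. Since $\omega_t$ decreases polynomially, summation by parts gives, for every $1\le m<\tau$,

$$\sum_{t=1}^m\omega_t\big(H(D_t)-H(D_{t-1})\big)\le\omega_mH(D_m)+\sum_{t=1}^{m-1}(\omega_t-\omega_{t+1})H(D_t)\le C.$$

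Multiply (18) by $\omega_t\mathbf 1\{t<\tau\}$, sum, take expectations, and use (16). This yields $\mathbb E\sum_{1\le t<\tau}\omega_t/V_t<\infty$. By (17), condition (15) holds almost surely on $\{\tau=\infty\}$. Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 5

**(i)** Use the convention $\operatorname{sign}(0)=1$. The adversary alternates between two phases, starting with the first.

- In a $u$-phase it plays $\epsilon_t=(\rho_t\operatorname{sign}u_t,0,0)$ until $w\le-1/4$.
- In a $v$-phase it plays $\epsilon_t=(0,\rho_t\operatorname{sign}v_t,0)$ until $w\ge1/4$.

We show by induction that $|u_t|,|v_t|\le1/10$ and $|w_t|\le1/2$. Suppose this holds up to step $t$. Since $\eta_t(1\pm w_t)^2\le1$, the number $u_{t+1}$ is a convex combination of $u_t$ and the negative of its perturbation. The same holds for $v_{t+1}$, so the first two bounds persist. Also,

$$|w_{t+1}-w_t|\le\tfrac14\cdot\tfrac32\cdot\tfrac1{25}=0.015.$$

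In a $u$-phase,

$$w_{t+1}=w_t-\eta_t(1+w_t)(|u_t|+\rho_t)^2+\eta_t(1-w_t)v_t^2,$$

$$v_{t+1}^2\le\big(1-\eta_t(1-w_t)^2\big)v_t^2\le v_t^2-\tfrac12\eta_t(1-w_t)v_t^2.$$

Therefore

$$w_{t+1}+2v_{t+1}^2\le w_t+2v_t^2-\tfrac12\eta_t\rho_t^2. \tag{19}$$

The phase starts with $w\le0.265$, so (19) gives $w\le0.285$ throughout it. The stopping rule gives $w\ge-0.265$. The $v$-phases are symmetric under $(u,v,w)\mapsto(v,u,-w)$. This closes the induction.

By (19) and $\sum_t\eta_t\rho_t^2=\infty$, every phase ends. Thus $w_t$ is at most $-1/4$ infinitely often, and at least $1/4$ infinitely often.

**(ii)** If $a+2b\le1$, use the adversary from (i) and leave $z$ unperturbed. Then $z_t=0$ and $\nu_t=0$ for all $t$.

Suppose instead that $a+c\le1$. Let $\zeta_t\in\{\pm1\}$ be the sign of the sampled minibatch, and put $\nu_t=\rho_0(t+1)^{-c}\le\rho_t$. For an $\mathcal F_t$-measurable sign $\sigma_t$, play

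$$\epsilon_t=\Big(0,\ 0,\ \sqrt{\rho_t^2-\nu_t^2},\ \sigma_t\zeta_t\nu_t\Big).$$

This adversary has norm $\rho_t$ and variance $\nu_t^2$. The first three coordinates of $x_t$ remain zero, while

$$z_{t+1}=(1-\eta_t\zeta_t)z_t-\sigma_t\eta_t\nu_t.$$

Since $\sum_t\eta_t^2<\infty$, the product $\Pi_t=\prod_{i<t}(1-\eta_i\zeta_i)$ converges almost surely to some $\Pi_\infty\in(0,\infty)$. The ratio $Z_t=z_t/\Pi_t$ satisfies

$$Z_{t+1}=Z_t-\sigma_t\eta_t\nu_t/\Pi_{t+1}.$$

Choose $\sigma_t=1$ until $Z_t\le-1$, then $\sigma_t=-1$ until $Z_t\ge1$, and repeat. Almost surely, the step lengths $\eta_t\nu_t/\Pi_{t+1}$ are bounded and have infinite sum. Hence $z_t$ is bounded, and

$$\liminf_t z_t\le-\Pi_\infty<\Pi_\infty\le\limsup_t z_t.\qquad∎$$
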